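# Greedy Online Algorithm for Finite-Domain Constraints with Resource Augmentation, and the Topology of Online Gathering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online problems in which $n$ variables over a domain of size $q$ are changed, at a cost, to meet a sequence of constraints on at most $\Delta$ variables each. The constraints need not be monotone, and the online algorithm may meet a prescribed relaxation of each. We ask when the competitive ratio can be *bounded*, that is, independent of $n$. For every finite constraint language, if some deterministic algorithm has ratio $\rho\ge1$ for all $n$, then a local greedy algorithm has ratio $O(\Delta^4\rho^2\log q)$.

For *gathering* problems, in which the optimum must give the requested variables a common value, we classify both deterministic and randomized algorithms. Here $\Delta$ is at least three and at least the number of possible common values, and the adversary is oblivious. The deterministic ratio is bounded exactly when a certain continuous map exists on a simplex. The randomized ratio is bounded exactly when that map exists on the 2-skeleton. Consequently, boundedness is undecidable in both cases. As an example, suppose the optimum must put each requested group of jobs on one of $q$ machines, while the algorithm may use $k<q$ machines. The deterministic ratio is always unbounded. The randomized ratio is unbounded for $k\le2$ and is $\Theta(\log q)$ for $k\ge3$.

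## 1 Introduction

Two basic questions about a family of online problems are how far greedy algorithms reach and what randomization adds. Koufogiannakis and Young [14] raise both. Their greedy algorithm is $\Delta$-competitive for arbitrary *monotone* constraints on $\Delta$ variables each, however many variables there are in all. It captures paging and caching, including the classical guarantees against an optimum with a smaller cache. They ask for a classification of the cases in which randomized algorithms do better.

We take up these questions without monotonicity, and with arbitrary resource augmentation. A greedy algorithm still achieves a ratio independent of the number of variables whenever any deterministic algorithm does. Randomization, however, can turn a polynomial ratio into a constant. For gathering problems we determine exactly when it does so.

| problem | deterministic ratio | randomized ratio | where |
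|---|---|---|---|
| monotone covering | at most $\Delta$ | exactly 2 for vertex cover | [14, 20] |
| fractional packing-covering, slack $\varepsilon$ | $O(\varepsilon^{-1}\log(\Delta/\varepsilon))$ | | [3] |
| any finite language | bounded iff a rounding has positive margin | not classified | §2, §3 |
| gathering | bounded iff a selection exists on $\mathcal P(V)$ | bounded iff one exists on $\mathcal P_3(V)$ | §4–§6 |
| co-location, $k\le2$, $k<q$ | $\Omega(n^{1/k})$ | $\Omega(\log\log n)$ | §7 |
| co-location, $3\le k<q$ | $\Omega(n^{1/k})$ | $\Theta(\log q)$ | §7 |
| rendezvous on a complex $K$ | bounded iff $K$ is contractible | bounded iff $K$ is simply connected | §7 |

**Fig. 1.** Earlier results (first two rows) and the results of this paper.

Formally, fix a finite domain $D$ of size $q\ge2$. A **language** is a finite set of pairs $(R,R')$ with $\emptyset\ne R\subseteq R'\subseteq D^r$ and $r\le\Delta$. An instance has variables $x_1,\dots,x_n$, with initial values in $D$ and weights $w_j>0$. Each change of $x_j$ costs $w_j$. A *request* applies a pair $(R,R')$ to a tuple of variables. (Variables may repeat, provided $R$ can still be met.) At the time of the request, the offline solution must meet its *strict form* $R$, and the online algorithm must meet its *relaxed form* $R'$. Taking $R'=R$ gives the case without augmentation.

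An algorithm has ratio $\rho$ if its expected cost on every fixed request sequence is at most $\rho\cdot\mathsf{opt}$ plus a term independent of the sequence. The ratio is **bounded** if one $\rho$ works for all instances. Our upper bounds have additive term $\sum_jw_j$. Our lower bounds use unit weights and allow any additive term.

A **gathering problem** is specified by a nonempty set $V\subseteq D$ of size $d$ and, for each nonempty $\sigma\subseteq V$, a family $\Phi(\sigma)$ of subsets of $D$. Each family is closed under subsets, $\Phi(\sigma)\subseteq\Phi(\sigma')$ when $\sigma\subseteq\sigma'$, and $\{a\}\in\Phi(\{a\})$. A request names $\sigma$ and a group of at most $\Delta$ variables, where we always assume $\Delta\ge\max(3,d)$.

- The strict form requires the group to have one common value, lying in $\sigma$.
- The relaxed form requires the set of values in the group to belong to $\Phi(\sigma)$.

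Write $\mathcal P(X)$ for the probability distributions on $X$, and $\mathcal P_3(X)$ for those with at most three points in their support. Geometrically, these are a simplex and its 2-skeleton. A **selection** on $\mathcal P(V)$ or $\mathcal P_3(V)$ is a continuous map $g$ from that set to $\mathcal P(D)$ such that
$$\operatorname{supp}g(\mu)\in\Phi(\operatorname{supp}\mu)\qquad\text{for all }\mu .$$

Section 2 gives the greedy algorithm, which applies to every language. As in [14], it charges the variables of a violated constraint until one of them has been charged its weight. Section 3 shows that its ratio is within a polynomial of the best deterministic ratio.

Sections 4–6 prove our main result: *a gathering problem has bounded deterministic ratio if and only if it has a selection on $\mathcal P(V)$, and bounded randomized ratio if and only if it has a selection on $\mathcal P_3(V)$.* Informally, the number three arises as follows. A randomized algorithm can hide a discontinuity at a random location. Operating at distance $r$ from it costs about $1/r^2$, which is integrable in codimension three but not in codimension two.

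Section 7 derives the last three rows of Fig. 1 and the undecidability result. It also identifies the two conditions with wait-free and 2-resilient solvability in distributed computing.

The results have limits. We classify randomized algorithms only for gathering problems, and our randomized algorithm comes from the minimax theorem, with no claim about running time. We do not treat infinite domains or submodular costs. On Boolean covering, our general bound is $O(\Delta^2)$ rather than the $\Delta$ of [14].

**Related Work: Particular Languages, Fractional Problems, and Topology.** Bhattacharya et al. [3] obtain ratios independent of $n$ for fractional packing and covering constraints with slack. Particular non-monotone constraints have been studied in recoloring [2] and in balanced partitioning [1], where co-location is subject to machine capacities. Tang and Zhang [20] show that randomization does not help for vertex cover, as [14] anticipated. Pairs $(R,R')$ are also the subject of offline promise constraint satisfaction, where topology yields hardness results [15]. We know of no earlier topological characterization of competitiveness.

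Several ingredients come from elsewhere. Section 2 uses the tracking analysis of mirror descent [9] with a shifted entropy [4]. Section 3 adapts the tolerant powers of Larose, Loten and Tardif [16]. Section 5 follows the posterior of the offline optimum, as do Kesselheim et al. [13], and uses exponential clocks [5]. Sections 5 and 6 parallel two ideas about maps of finite energy: projection from a random center [8], and smoothing in dimension two [19]. The undecidable instances are those of [7, 11].

## 2 The Greedy Algorithm (Alg. 1)

Let $\mathsf{tv}$ denote total variation distance, and let $e_a$ be the point mass at $a$. A *rounding* is a map $f:\mathcal P(D)\to D$. It has **margin** $\gamma\in(0,1]$ if, for every pair $(R,R')$ in the language and every distribution $\pi$ on $R$, with marginals $\pi_1,\dots,\pi_r$,
$$\max_i\mathsf{tv}(\nu_i,\pi_i)\le\gamma\quad\Longrightarrow\quad(f(\nu_1),\dots,f(\nu_r))\in R'.$$

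For example, take $D=\{0,1\}$, with monotone constraints and the requests "$x_j=0$", which model page requests. The rule "$f(\nu)=1$ iff $\nu(1)\ge1/(2\Delta)$" has margin $1/(3\Delta)$. Indeed, by a union bound, some tuple of a monotone $R$ is zero wherever $f$ is zero.

The algorithm keeps a distribution $\nu_j$ for each variable and maintains $x_j=f(\nu_j)$. A violated request tells it in which direction to move these distributions.

**Observation 1.** *Let $f$ have margin $\gamma$, and suppose the values $f(\nu_j)$ violate the relaxed form of a request $C$. Then there are $\alpha_j\ge0$ summing to 1 and vectors $\ell_j\in[0,\alpha_j]^D$, indexed by the variables of $C$, such that every assignment $y$ meeting the strict form has*
$$\sum_j\ell_j\cdot(\nu_j-e_{y_j})\ge\gamma. \tag{1}$$

*Proof.* First index by positions in the tuple. For each $\pi$ on $R$, the maximum of $\sum_i\ell_i\cdot(\nu_i-\pi_i)$ over all $(\alpha,\ell)$ is $\max_i\mathsf{tv}(\nu_i,\pi_i)$, which exceeds $\gamma$. The expression is affine in each argument, and both ranges are compact and convex. By the minimax theorem, one $(\alpha,\ell)$ works for all $\pi$. Finally, add together the terms that belong to the same variable. □

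Define $\psi(\nu)=\sum_a(\nu(a)+1/q)\ln(\nu(a)+1/q)$. Its Bregman divergence on $\mathcal P(D)$ is
$$B(u,\nu)=\sum_a\bigl(u(a)+1/q\bigr)\ln\frac{u(a)+1/q}{\nu(a)+1/q}.$$
Pinsker's inequality gives $B(u,\nu)\ge\mathsf{tv}(u,\nu)^2$. By inspection, $B(e_a,\nu)\le\Lambda:=\frac32\ln(q+1)$.

```
greedy algorithm (rounding f with margin γ)                          alg. 1
 1. For each j, let ν_j be the point mass at the initial value of x_j.
    Let x_j ← f(ν_j), b_j ← 0, L_j ← 0.
 2. On request C: while x violates the relaxed form of C, do step(C).

subroutine step(C):                   ... touches only the variables of C
 1. Take (α, ℓ) from Observation 1.
 2. Let β ← min{ (w_j − b_j)/α_j : α_j > 0 }.
 3. For j in C, let b_j ← b_j + β α_j and L_j ← L_j + β ℓ_j.
 4. For j in C with b_j = w_j, "refresh" j:
      ν_j ← the ν in P(D) minimizing (2γ/w_j) L_j·ν + B(ν, ν_j);
      x_j ← f(ν_j);  b_j ← 0;  L_j ← 0.
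```

**Theorem 1.** *Given a rounding with margin $\gamma$, Alg. 1 serves every request, at total cost at most $\sum_jw_j+4\gamma^{-2}\ln(q+1)\,\mathsf{opt}$.*

*Proof.* Consider any finite initial sequence of steps, and let $T$ be the sum of their step sizes $\beta$. Each refresh of $j$ uses up charge $w_j$, so the refreshes cost at most $T$ in all. We bound $T$. Since every step refreshes some variable, this also proves termination.

Fix $j$, and divide the steps into *epochs*, each ending with a refresh of $j$. The last epoch may be unfinished. Within an epoch, $\nu_j$ has a constant value $\nu$. Let $b\le w_j$ and $L\in[0,b]^D$ be the epoch's totals, and let $\nu'$ be the minimizer in line 4 for these totals. First-order optimality gives, for all $u\in\mathcal P(D)$,
$$(2\gamma/w_j)\,L\cdot(\nu'-u)\le B(u,\nu)-B(u,\nu')-B(\nu',\nu).$$
With $\tau=\mathsf{tv}(\nu,\nu')$ we also have
$$(2\gamma/w_j)\,L\cdot(\nu-\nu')-B(\nu',\nu)\le2\gamma b\tau/w_j-\tau^2\le\gamma^2b/w_j.$$
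Combining the two,
$$L\cdot(\nu-u)\le\frac{w_j}{2\gamma}\bigl[B(u,\nu)-B(u,\nu')\bigr]+\frac{\gamma b}2. \tag{2}$$

Let $y$ be an optimal offline solution. In (2), take $u=e_{y_j}$ as of the end of the previous epoch, or the initial value for the first epoch. Then the first divergence in the first epoch is zero, and the divergences telescope as long as $y_j$ is unchanged. An epoch in which $y_j$ changes adds at most $\Lambda$ to the telescoping sum. In such an epoch, the sum of $\beta\ell_j\cdot(\nu-e_{y_j})$ over the steps also exceeds $L\cdot(\nu-u)$ by at most $w_j$.

Summing over all epochs and variables, and using (1),
$$\gamma T\le\gamma T/2+\bigl(1+\Lambda/(2\gamma)\bigr)\mathsf{opt}.$$
Hence $T\le(2/\gamma+\Lambda/\gamma^2)\,\mathsf{opt}\le4\gamma^{-2}\ln(q+1)\,\mathsf{opt}$. □

## 3 Comparison with Arbitrary Deterministic Algorithms

Our deterministic lower bounds use a standard averaging argument.

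**Observation 2.** *Let $\mathcal C$ be a set of requests on $n$ variables of unit weight. Suppose that no assignment meets all the relaxed forms, but some random assignment violates each strict form with probability at most $\varepsilon$. Then no deterministic algorithm has ratio below $1/(2\Delta\varepsilon)$.*

*Proof.* Issue $T$ requests from $\mathcal C$, each violated by the algorithm's current assignment. The algorithm pays at least $T$. Offline, move to the random assignment. Serve each request that it violates by changing at most $\Delta$ variables and then changing them back. The expected cost is at most $n+2\Delta\varepsilon T$. Let $T$ grow. □

**Theorem 2.** *Suppose a language has a deterministic algorithm with ratio $\rho\ge1$ for all $n$, even just for unit weights. Then it has a rounding with margin $1/(8\Delta^2\rho)$. With this rounding, Alg. 1 has ratio $O(\Delta^4\rho^2\log q)$ for all weights.*

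*Proof.* Put $\varepsilon=1/(4\Delta\rho)$ and $\gamma=\varepsilon/(2\Delta)$, and choose an integer $N\ge\ln q/(2\gamma^2)$. Use one variable for each string in $D^N$. Let $\mathcal C$ contain every request that applies a pair $(R,R')$ to strings $z^1,\dots,z^r$ with $(z^1_h,\dots,z^r_h)\in R$ for all but at most $\varepsilon N$ positions $h$.

For uniformly random $h$, the assignment $z\mapsto z_h$ violates each strict form with probability at most $\varepsilon$. Since $1/(2\Delta\varepsilon)>\rho$, Observation 2 shows that some assignment $X:D^N\to D$ meets every relaxed form in $\mathcal C$.

Let $f(\nu)$ be a most likely value of $X(z)$ for $z\sim\nu^N$, and let $A_\nu=X^{-1}(f(\nu))$. If $M$ is the expected Hamming distance from $z$ to $A_\nu$, the bounded-differences inequality [18] gives
$$1/q\le\nu^N(A_\nu)\le\exp(-2M^2/N).$$
Thus $M\le\gamma N$.

Now let $\pi$ be a distribution on $R$, and suppose $\mathsf{tv}(\nu_i,\pi_i)\le\gamma$ for all $i$. Draw $N$ independent tuples from $\pi$, forming $r$ strings. Change the $i$th string into one with distribution $\nu_i^N$, altering at most $\gamma N$ positions in expectation. Then move it to a nearest string in $A_{\nu_i}$. The expected number of positions altered in any of the strings is at most $2\Delta\gamma N=\varepsilon N$. So some outcome is a request in $\mathcal C$. On this request, $X$ takes the values $(f(\nu_1),\dots,f(\nu_r))$, and this tuple therefore lies in $R'$. □

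## 4 Gathering: Deterministic Algorithms

**Theorem 3.** *If a gathering problem has a selection on $\mathcal P(V)$, then Alg. 1 has bounded ratio for a suitable rounding. Otherwise every deterministic algorithm has ratio $\Omega(n^{1/(d-1)})$, with a constant depending on the problem.*

*Proof.* Suppose $g$ is a selection. By uniform continuity, there is a $\gamma\in(0,1]$ such that $\mathsf{tv}(\mu,\mu')\le\gamma$ implies $\|g(\mu)-g(\mu')\|_\infty<1/q$. For $\nu\in\mathcal P(D)$, obtain $\bar\nu$ by moving all mass outside $V$ to a fixed point of $V$. Let $f(\nu)$ be a heaviest point of $g(\bar\nu)$.

A distribution on the strict form of a request has all its marginals equal to a single $\mu\in\mathcal P(\sigma)$. If $\mathsf{tv}(\nu_i,\mu)\le\gamma$, then $\mathsf{tv}(\bar\nu_i,\mu)\le\gamma$, so $f(\nu_i)\in\operatorname{supp}g(\mu)$. This support belongs to $\Phi(\sigma)$. Hence $f$ has margin $\gamma$, and Thm. 1 applies.

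Suppose instead that there is no selection, so $d\ge2$. Take the standard triangulation of $\mathcal P(V)$ whose vertices have coordinates in $\frac1m\mathbb Z$. It has $O(m^{d-1})$ vertices, and its cells have diameter $O(1/m)$. Use one variable per vertex. For each cell, of any dimension, request its vertices, with $\sigma$ the union of their supports. No assignment $x$ meets all the relaxed forms, because the piecewise affine extension of $v\mapsto e_{x_v}$ would be a selection.

Draw $\theta$ uniformly from $[1,2]^V$, and assign each vertex $v$ the value $a$ that maximizes $\theta_av(a)$. This value lies in $\operatorname{supp}v$. Fix a cell and one vertex $v$ of it. If the cell receives two different values, then for some $a\ne b$ we have $v(a)\ge1/(2d)$ and $|\theta_av(a)-\theta_bv(b)|=O(1/m)$. Since $\theta_av(a)$ then has density at most $2d$, this has probability $O(1/m)$. Observation 2 gives ratio $\Omega(m)$. □

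## 5 Gathering: a Randomized Algorithm

Suppose $g$ is a selection on $\mathcal P_3(V)$. If $d\le3$, Thm. 3 already gives a bounded ratio, so assume $d\ge4$. By uniform continuity, there is a $\delta\in(0,1]$ such that
$$\|z-z'\|_1\le\delta\quad\Longrightarrow\quad\text{every heaviest point of }g(z)\text{ lies in }\operatorname{supp}g(z'). \tag{3}$$

**Theorem 4.** *If $d\ge4$ and a gathering problem has a selection on $\mathcal P_3(V)$ satisfying (3), then it has a randomized algorithm with ratio $O(\delta^{-2}\log d)$. The hidden constant is absolute.*

**A random projection onto the 2-skeleton.** For $a\in V$, let $\theta_a=1/(X_a+1/d)$, where the $X_a$ are independent exponential variables with mean 1. Give $\mu\in\mathcal P(V)$ the *scores* $s_a(\mu)=\theta_a\mu(a)$, and sort them as $s_{(1)}\ge s_{(2)}\ge\cdots$. The *gap* is $G(\mu)=s_{(1)}-s_{(4)}$. For each $\mu$ it is almost surely positive. Let $r(\mu)$ be the distribution proportional to
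$$\bigl(\max\{0,\;s_a-s_{(4)}\}\bigr)_{a\in V}.$$
Then $r(\mu)\in\mathcal P_3(V)$ and $\operatorname{supp}r(\mu)\subseteq\operatorname{supp}\mu$.

In this section, $\psi$ and $B$ are as in Section 2, with $V$ and $d$ in place of $D$ and $q$. Put $H(z)=\min(z^2,z)$ for $z\ge0$. Note that $H(cz)\le c^2H(z)$ for $c\ge1$.

**Lemma 1.** *For all $\mu,\mu'\in\mathcal P(V)$, with absolute constants:*

*(a) $E[\theta_a/G(\mu)]=O(\log d)$ for each $a$;*

*(b) $\sum_aE\bigl[H\bigl(\theta_a|\mu'(a)-\mu(a)|/G(\mu)\bigr)\bigr]=O(B(\mu',\mu))$.*

*Proof.* Regard $T_b=1/s_b(\mu)\in(0,\infty]$ as the arrival time of $b$. These times are independent. The hazard rate of $T_b$ is zero until time $1/(d\mu(b))$, and is $\mu(b)$ afterwards. Let $T$ be the first arrival time, and let $W\in(0,\infty]$ be the time from the first arrival to the fourth. Then
$$1/G(\mu)=T\,(1+T/W).$$

Fix $a$ and condition on $\theta_a$. If $W\le\varepsilon$, then one of two events occurs. Either three other points arrive within $\varepsilon$ of $T_a$, or the first four arrivals among the other points span at most $\varepsilon$. The hazard rates sum to at most 1, so these events have probability at most $(2\varepsilon)^3$ and $\varepsilon^3$ respectively. Hence
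$$E[W^{-5/2}\mid\theta_a]=O(1). \tag{4}$$

Write $m=\mu(a)+1/d$ and $M=|\mu'(a)-\mu(a)|$, and let $\varphi(z)=(1+z)\ln(1+z)-z$. The divergence $B(\mu',\mu)$ is the sum over $a$ of $m\,\varphi((\mu'(a)-\mu(a))/m)$. Also $\varphi(z)=\Omega(|z|\ln(1+2|z|))$ for $z>-1$. So for (b) it suffices to bound the $a$th term by $O(M\ln(1+2M/m))$.

**Case 1: $\mu(a)\ge1/4$.** Since $T\le T_a$, we have $\theta_a/G\le4(1+T_a/W)$, and $T_a\le4(X_a+1)$. By (4), $\theta_a/G$ has second moment $O(1)$. This gives (a). It also bounds the term in (b) by $O(M^2)$, which suffices because $M\le1$ and $1/4\le m\le2$.

**Case 2: $\mu(a)<1/4$.** The points $b\ne a$ with $\mu(b)\ge1/(2d)$ have total mass at least $1/4$, and all their hazard rates have switched on by time 2. So $U=\min_{b\ne a}T_b$ is independent of $\theta_a$ and satisfies $\Pr[U>2+t]\le e^{-t/4}$. Since $T\le\min(T_a,U)$,
$$\theta_a/G\le\tilde\theta Z,\qquad\text{where }\tilde\theta=\min\{\theta_a,1/\mu(a)\}\text{ and }Z=(1+U)(1+U/W).$$
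Hölder's inequality and (4) give $E[Z^2\mid\theta_a]=O(1)$. Moreover, $\tilde\theta\le\min\{d,2/m\}$ and $\Pr[\tilde\theta>z]\le1/z$. Thus $E[\tilde\theta]\le1+\ln d$, which proves (a). The term in (b) is at most a constant times
$$E[H(\tilde\theta M)]\le\int_0^{2M/m}H'(z)\,\frac Mz\,dz\le\int_0^{2M/m}\frac{4M}{1+z}\,dz=4M\ln(1+2M/m).\qquad\square$$

*Proof of Thm. 4.* First fix an instance, a length $S$, and a known distribution over request sequences of length $S$. For each sequence, fix an optimal solution $y^0,\dots,y^S$. Replace every value outside $V$, including initial values, by one fixed point of $V$. This preserves feasibility and adds no changes. Let $\mu^j_t\in\mathcal P(V)$ be the conditional distribution of $y^t_j$ given the first $t$ requests.

The algorithm draws $\theta$ once. Each variable $j$ keeps an *anchor* $\nu$, initially the point mass $\mu^j_0$, and $x_j$ is a heaviest point of $g(r(\nu))$. After request $t$, if
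$$\|s(\mu^j_t)-s(\nu)\|_2\ge\kappa\,G(\nu),\qquad\text{where }\kappa=\delta/24,$$
then the anchor is reset to $\mu^j_t$ and $x_j$ is recomputed.

**Feasibility.** After this update, each score of $\mu^j_t$ is within $\kappa G(\nu)$ of the corresponding score of $\nu$. So the unnormalized vectors defining $r(\mu^j_t)$ and $r(\nu)$ differ by at most $2\kappa G(\nu)$ in each of at most six coordinates. The second vector has sum at least $G(\nu)$. Therefore
$$\|r(\mu^j_t)-r(\nu)\|_1\le24\kappa=\delta\qquad\text{and}\qquad G(\mu^j_t)\le2G(\nu). \tag{5}$$
The optimum meets the strict form of request $t$, so all variables in that request have the same conditional distribution $\mu$, supported in $\sigma$. By (3) and (5), all their values lie in $\operatorname{supp}g(r(\mu))$, which belongs to $\Phi(\sigma)$.

**Cost.** Fix $j$ and drop it from the notation. Let $\chi$ be the expected number of changes of $y$. Let $A_t$ be the conditional expectation of $\mu_t-\mu_{t-1}$ given the first $t-1$ requests. It is also the conditional expectation of $e_{y^t}-e_{y^{t-1}}$, so
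$$\sum_tE\|A_t\|_1\le2\chi. \tag{6}$$
The function $\psi$ is largest at point masses. The coordinates of $\nabla\psi$ lie in an interval of length $\ln(d+1)$, and those of $A_t$ sum to zero. Hence
$$\sum_tE\,B(\mu_t,\mu_{t-1})=E[\psi(\mu_S)-\psi(\mu_0)]-\sum_tE[\nabla\psi(\mu_{t-1})\cdot A_t]\le\chi\ln(d+1). \tag{7}$$

Track the vector $z=(s(\mu_t)-s(\nu))/(\kappa G(\nu))$ with the potential $h(z)=\sqrt{1+\|z\|_2^2}-1$. The potential starts at zero and is never negative. Each reset lowers it by at least $\sqrt2-1$. Its gradient and Hessian have norm at most 1, so
$$h(z+v)-h(z)\le\nabla h(z)\cdot v+2H(\|v\|_2)\le\nabla h(z)\cdot v+2\sum_aH(|v_a|).$$
The last step holds because $H(\sqrt u)=\min(u,\sqrt u)$ is subadditive in $u$.

Request $t$ adds to $z$ the vector with coordinates $v_a=\theta_a(\mu_t(a)-\mu_{t-1}(a))/(\kappa G(\nu))$, where $\nu$ is the anchor before that request. Both $z$ and $\nu$ are determined by $\theta$ and the earlier requests. So in the expectation of the linear term, $\mu_t-\mu_{t-1}$ may be replaced by $A_t$. By (5), $1/G(\nu)\le2/G(\mu_{t-1})$. The expected number of resets is therefore at most
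$$O(\kappa^{-2})\sum_t\sum_aE\left[\frac{\theta_a|A_t(a)|}{G(\mu_{t-1})}+H\!\left(\frac{\theta_a|\mu_t(a)-\mu_{t-1}(a)|}{G(\mu_{t-1})}\right)\right].$$
The vectors $\mu_t$ and $A_t$ are independent of $\theta$. By Lemma 1, (6) and (7), this is $O(\delta^{-2}\log d)\,\chi$. Summing over variables, the expected cost is at most $\sum_jw_j+\rho\,E[\mathsf{opt}]$, where $\rho=O(\delta^{-2}\log d)$.

**Removing the distribution.** For fixed $S$ there are finitely many request sequences and finitely many deterministic algorithms. Apply the minimax theorem to the payoff $\mathsf{cost}-\rho\cdot\mathsf{opt}$. It gives one randomized algorithm with expected cost at most $\sum_jw_j+\rho\cdot\mathsf{opt}$ on every sequence of length $S$. The same bound holds on shorter sequences, since repeating the last request leaves $\mathsf{opt}$ unchanged.

The deterministic algorithms for unbounded length form a countable product of finite sets, which is compact. So as $S\to\infty$, a subsequence of these randomized algorithms converges weakly. The cost on any fixed sequence depends on finitely many coordinates, so the limit satisfies the bound on all sequences. □

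## 6 Gathering: a Lower Bound for Randomized Algorithms

**Theorem 5.** *If a gathering problem has no selection on $\mathcal P_3(V)$, then every randomized algorithm has ratio $\Omega(\log\log n)$, with a constant depending on the problem.*

*Proof.* Here is the idea. The adversary lets the variables diffuse on an imaginary torus, and requests variables that occupy the same site. A competitive algorithm must then keep its values varying slowly across the torus. After smoothing at a suitable scale, they define a selection on a random copy of the 2-skeleton.

Constants below may depend on $d\ge2$ and $q$. Let $m$ be a large power of 4. The *sites* are the points of $\mathbb Z_m^V$. Each site holds $N=4d\,m^2\,3^{m^2}$ variables, so $n=m^dN$. Suppose an algorithm has ratio $\rho\ge1$ on these variables. We show that $\rho=\Omega(\log m)$, which proves the theorem.

For a site $t$, let $|t_a|$ be the cyclic distance from $t_a$ to 0, and define
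$$\mathsf{lag}_a(t)=\max_b|t_b|-|t_a|,\qquad\sigma(t)=\{a\in V:\mathsf{lag}_a(t)\le m/100\}.$$
Let $P$ be the random walk that stays put with probability $1/2$ and otherwise moves to one of the $2d$ neighboring sites, chosen uniformly. It is symmetric, with spectrum in $[0,1]$. For scalar or vector functions on the sites, inner products and norms are averaged over sites. Write $\mathcal E(p)=\langle p,(I-P)p\rangle$.

**The requests.** The sequence consists of many *phases* of $m^2$ *rounds* each. The variables at a site are grouped into *packs* of equal size. At the start of each phase, every variable forms its own pack. A round has two parts.

1. *Move.* At each site, divide the packs uniformly at random into $4d$ equal classes. Send one class to each neighboring site, and keep the rest.
2. *Merge.* At each site $t$, partition the packs uniformly at random into triples. Within each triple of packs, match the variables into groups of three, one from each pack, by uniformly random bijections. Request each group with the set $\sigma(t)$. Then fuse the three packs into one.

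Every site always holds $N$ variables. At the start of each round, its number of packs is a multiple of $12d$ and is at least $12d\,m^2$. The sequence does not depend on the algorithm. The path of a uniformly random variable is a stationary $P$-walk.

**The offline cost.** Within a phase, assign values to each variable *backward* in time. In the last round, take the first $a$ with zero lag at the variable's site. Going backward, keep the value as long as it lies in $\sigma(t)$ for the current site $t$. When it does not, again take the first $a$ with zero lag.

A variable's value thus depends only on its present and future sites in the phase. The three variables of a request share these sites, so every strict form is met.

Each change of value completes a passage of the reversed walk from $A=\{\mathsf{lag}_a=0\}$ to $A'=\{\mathsf{lag}_a>m/100\}$, for some $a$. The reversed walk is also a stationary $P$-walk. Charge each passage to its last visit to $A$. By Dirichlet's principle [17], the stationary probability of being in $A$ and then reaching $A'$ before returning to $A$ equals
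$$\min\{\mathcal E(\phi):\phi|_A=0,\ \phi|_{A'}=1\}.$$
Taking $\phi=\min\{1,100\,\mathsf{lag}_a/m\}$ bounds this by $O(m^{-2})$. So the expected offline cost is $O(n)$ per phase, including the cost of setting all values at the start of the phase.

Let $c_i$ be the algorithm's cost in round $i$, divided by $n$. With enough phases, the additive term is negligible, and the average of $E[c_i]$ over all rounds is $O(\rho/m^2)$.

**A profile of low energy.** A *profile* gives the empirical distribution of the algorithm's values at each site. Let $\tilde p_i$ be the profile just after the move in round $i$, and let $p_i$ be the profile at the end of that round. For a profile $p$, let $\mathsf{viol}_t(p)$ be the probability that three independent samples from $p(t)$ form a set outside $\Phi(\sigma(t))$. Let $\mathsf{viol}(p)$ be its average over sites.

Given the past, $\tilde p_{i+1}$ has mean $Pp_i$. Each $\tilde p_{i+1}(t)$ is a convex combination of averages of at least $m^2$ packs sampled without replacement. So its expected squared distance from its mean is at most $m^{-2}$. Also $\|Pp_i\|^2\le\|p_i\|^2-\mathcal E(p_i)$ and $\|p_{i+1}\|^2\le\|\tilde p_{i+1}\|^2+4c_{i+1}$. Together these give
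$$E[\mathcal E(p_i)]\le E\|p_i\|^2-E\|p_{i+1}\|^2+4E[c_{i+1}]+m^{-2}. \tag{8}$$

The $n/3$ groups requested in round $i$ are disjoint, and each one that is violated at the start of the merge forces a change. At that moment, the values of a random group at site $t$ are within total variation distance $m^{-2}$ of three independent samples from $\tilde p_i(t)$. Hence $E[\mathsf{viol}(\tilde p_i)]\le3E[c_i]+m^{-2}$. Since $\mathsf{viol}(p_i)\le\mathsf{viol}(\tilde p_i)+3c_i$,
$$E[\mathsf{viol}(p_i)]\le6E[c_i]+m^{-2}. \tag{9}$$

Average (8) and (9) over the rounds. The squared norms lie in $[0,1]$ and telescope. So some profile $p$ satisfies
$$\mathcal E(p)+\mathsf{viol}(p)=O(\rho/m^2). \tag{10}$$

**Choosing a scale.** Let $Q_Lp(t)$ be the average of $p(t+z)$ over $z\in\{-L,\dots,L\}^V$. Consider the Fourier mode with frequency $\xi\in(-\pi,\pi]^V$. On this mode, $I-P$ has eigenvalue $\frac1{2d}\sum_a(1-\cos\xi_a)=\Omega(|\xi|^2)$. The operator $I-Q_{2L}$ has eigenvalue $E_z[1-\cos(\xi\cdot z)]$, which lies between 0 and $2\min\{1,L^2|\xi|^2\}$. Summing two geometric series,
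$$\sum_{L=1,2,4,\dots}L^{-2}\min\{1,L^4|\xi|^4\}=O(|\xi|^2).$$
Parseval's identity now gives $\sum_LL^{-2}\|Q_{2L}p-p\|^2=O(\mathcal E(p))$. So some power of two $L\in[\sqrt m,m/4]$ has
$$\|Q_{2L}p-p\|^2=O\!\left(\frac{\rho L^2}{m^2\log m}\right). \tag{11}$$

Put $\varepsilon=1/(2^{d+1}q)$. Call a site $t$ *bad* if $\|Q_{2L}p(t)-p(t)\|_2\ge\varepsilon$ or $\mathsf{viol}_t(p)\ge\varepsilon^3$. By (10), (11), Markov's inequality and $L^2\ge m$, the fraction of bad sites is $O(\rho L^2/(m^2\log m))$.

**Extracting a selection.** Let $Z$ be the set of vectors in $(L\mathbb Z_{\ge0})^V$ with coordinate sum $m/4$ and at most three nonzero coordinates. After scaling by $4/m$, these are the vertices of the standard triangulation of $\mathcal P_3(V)$. Before scaling, vertices of a common cell differ by at most $L$ in each coordinate. Because $\mathcal P_3(V)$ has dimension at most two, $|Z|=O(m^2/L^2)$.

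Choose $u$ uniformly from $\{0,\dots,m/16-1\}^V$. For each $z\in Z$, the site $u+z$ is uniform on a $16^{-d}$ fraction of the torus. So the expected number of bad sites in $u+Z$ is $O(\rho/\log m)$. Suppose this is less than 1, and fix a $u$ for which none is bad.

Each $z\in Z$ has a coordinate of size at least $m/12$. All coordinates of $u+z$ are below $m/2$, and those outside $\operatorname{supp}z$ are below $m/16$. Since $m/12-m/16>m/100$,
$$\sigma(u+z)\subseteq\operatorname{supp}z.$$

Label each $z\in Z$ with a heaviest point of $Q_Lp(u+z)$. Consider any cell, take one vertex $z$ of it, and put $t=u+z$. For every vertex $z'$ of the cell, $Q_{2L}p(t)\ge2^{-d}Q_Lp(u+z')$ in each coordinate. So each of the cell's at most three labels has mass at least $2\varepsilon$ in $Q_{2L}p(t)$, and hence at least $\varepsilon$ in $p(t)$. Since $\mathsf{viol}_t(p)<\varepsilon^3$, the set of these labels belongs to $\Phi(\sigma(t))\subseteq\Phi(\operatorname{supp}z)$.

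The piecewise affine extension of the labeling is therefore a selection on $\mathcal P_3(V)$, contrary to the hypothesis. So the expected number of bad sites is at least 1, and $\rho=\Omega(\log m)$. □

## 7 Applications and Relation to Distributed Computing

**Example: co-location.** The variables are jobs, and $V=D$ is a set of $q$ machines. A request names a group of jobs and a set $\sigma$ of admissible machines. The optimum must put the group on one admissible machine, and the algorithm may use $k$ of them. Thus $\Phi(\sigma)$ consists of the subsets of $\sigma$ of size at most $k$.

**Corollary 1.** *Fix $1\le k<q$ and $\Delta\ge\max(3,q)$. The deterministic ratio of co-location is $\Omega(n^{1/k})$. The randomized ratio is $\Omega(\log\log n)$ if $k\le2$, and is $\Theta(\log q)$, with absolute constants, if $k\ge3$.*

*Proof.* Fix a set $V'$ of $k+1$ machines. A selection on $\mathcal P(V')$ would map this simplex to its boundary, and each face into itself. On the boundary it would be homotopic to the identity by a straight-line homotopy. This is impossible, because a sphere is not contractible. Thm. 3, applied to requests with $\sigma\subseteq V'$, gives the deterministic bound. If $k\le2$, then $\mathcal P(V')\subseteq\mathcal P_3(V)$, so Thm. 5 applies.

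If $k\ge3$, the identity is a selection on $\mathcal P_3(V)$, and it satisfies (3) with $\delta=1/4$. Thm. 4 gives ratio $O(\log q)$. Conversely, take a single job and let each request forbid one machine. This is paging with $q$ pages and a cache of size $q-1$, whose randomized ratio is $\Omega(\log q)$ [6]. □

**Example: rendezvous.** Let $K$ be a finite simplicial complex with vertex set $V=D$. The optimum must bring each group to one vertex, while the algorithm need only bring it to one face. When $\sigma$ is itself a face, the algorithm must stay within it. That is, $\Phi(\sigma)$ consists of all subsets of $\sigma$ if $\sigma\in K$, and $\Phi(\sigma)=K$ otherwise.

**Corollary 2.** *Let $\Delta\ge\max(3,q)$. Rendezvous on $K$ has bounded deterministic ratio if and only if $K$ is contractible. It has bounded randomized ratio if and only if $K$ is connected and simply connected.*

*Proof.* View $K$ as a subset of $\mathcal P(V)$. A selection takes values in $K$ and maps each face of $K$ into itself. So, on the part of $K$ where it is defined, it is homotopic to the inclusion.

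A selection on $\mathcal P(V)$ thus factors the identity of $K$, up to homotopy, through a simplex. Hence $K$ is contractible. A selection on $\mathcal P_3(V)$ likewise factors the inclusion of the 2-skeleton of $K$ through $\mathcal P_3(V)$. That space is connected and simply connected, so $K$ is too.

Conversely, in each case the stated condition lets us extend the inclusion over the remaining faces one at a time, in order of dimension. Apply Thms. 3–5. □

**Corollary 3.** *It is undecidable whether a given gathering problem has bounded deterministic ratio, and likewise whether it has bounded randomized ratio. This holds even when $d=\Delta=3$.*

*Proof.* By the unsolvability of the word problem for groups, it is undecidable whether a closed edge path in a finite simplicial complex $K$ is null-homotopic (see [7, 11]). After attaching a triangulated cylinder along the path, we may assume it is a simple cycle.

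Let $D$ be the vertex set of $K$, and let $V$ consist of three vertices of the cycle. Let $\Phi(\{a\})$ be the vertex $a$. Let $\Phi(\{a,b\})$ be the arc from $a$ to $b$ that avoids the third vertex, and let $\Phi(V)=K$. Since arcs are contractible, a selection on the triangle $\mathcal P(V)=\mathcal P_3(V)$ exists exactly when the cycle is null-homotopic. Apply Thms. 3–5. □

**Distributed computing.** The pair $(V,\Phi)$ also defines a *colorless task*. Asynchronous processes start with inputs in $V$ and communicate through read-write memory. If their set of inputs is $\sigma$, their set of outputs must belong to $\Phi(\sigma)$. For more than $t$ processes, the task has a deterministic protocol tolerating $t$ crashes exactly when there is a continuous map on the $t$-skeleton of $\mathcal P(V)$ that sends each face $\sigma$ into the complex $\Phi(\sigma)$ [10, 12]. Such a map is a selection. Thms. 3–5 therefore have the following equivalent form.

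**Corollary 4.** *Consider a gathering problem and its colorless task for $\max(3,d)$ processes. The deterministic ratio is bounded if and only if the task is solvable wait-free, that is, when all but one of the processes may crash. The randomized ratio is bounded if and only if the task is solvable when two processes may crash.*
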